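# A Square-Root Law for Time-Distributed Model Predictive Control with Second-Order State Constraints and a Regularized Primal-Dual Optimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*— Time-distributed Model Predictive Control (MPC) performs $\ell$ optimizer iterations per sampling period $h$. This paper studies the resulting closed-loop error, defined as the larger of the constraint violation and the excess cost. The plant is prestabilized, and the optimizer is a regularized primal-dual gradient method with an unshifted warm start. For a double integrator with one position limit, a small error $\delta\ge h^2$ requires $\ell=\Omega(h/\delta^2)$, although the Hessian is the identity. The bound holds for every horizon and regularization, for constant steps that are bounded in the dual and do not overshoot in the primal, and for a class of initializations that includes the cold start. The exponent is sharp. With sequential updates, an exact first solve and a long enough horizon, $O(1+(h/\delta^2)\log(1/\delta))$ iterations give error $O(\delta)$ on this example. Under the same three conditions, one iteration per sample gives error $O(\sqrt h)$ for general linear plants with state constraints of relative degree at least two and a strictly feasible initial state.**

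***Index Terms*— Predictive control, Optimization, State constraints, Complexity bounds, Real-time systems**

## I. Introduction

Model Predictive Control (MPC) computes each input by solving a constrained optimal control problem. When the processor cannot finish that computation within a sampling period, Time-distributed Optimization (TDO) stops after $\ell$ iterations and resumes from the same estimate at the next sample [1].

Most analyses of TDO give sufficient conditions for stability. A large enough $\ell$ is stabilizing under input constraints [2], and under state constraints when the optimizer is a regularized dual method [3] or ADMM [4]. Fast sampling can replace a large $\ell$ under contractivity assumptions [5]. For relaxed barrier formulations, a descent method with a suitable warm start is stabilizing for any $\ell$ [6].

The starting point of this paper is the work of Skibik and Nicotra [7], who treat state constraints with a regularized primal-dual gradient method. They show that the Closed-Loop Paradigm (CLP) [8] makes the Hessian block diagonal, and they bound the optimizer gain by a quantity that decays geometrically in $\ell$. In one of their simulations without the CLP, stability takes $7500$ iterations while meeting the constraints within $1\%$ takes $5\cdot10^7$. With the CLP, $2500$ iterations do both. They propose separate primal and dual step sizes, and further use of the CLP, as future work.

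This paper shows how far these two measures can go. Let $\mathcal E$ be the larger of the closed-loop constraint violation and the excess cost.

1. On a double integrator with a position limit, $\mathcal E$ is at least of order $\sqrt{h/\ell}$ until it reaches the level $h^2$. The bound allows any horizon, any regularization and separate step sizes, under the step and initialization conditions of Theorem 1.
2. With sequential updates, an exact first solve and a long enough horizon, $\ell=1$ gives $\mathcal E=O(\sqrt h)$. This holds for general linear plants with state constraints of relative degree at least two and a strictly feasible initial state (Theorem 2).
3. With the same type of implementation, the lower bound is attained on the example throughout its range, up to one logarithm in $\ell$ (Theorem 3).

The obstruction is that multipliers of such constraints can have atoms in continuous time [9]. For a *fixed* problem, the effect of atoms is understood. Hintermüller, Schiela and Wollner [10] bound the violation caused by a quadratic penalty, and Lemma 2 uses their interpolation argument. Chizat [11] proves tight polynomial rates for gradient methods over measures. In TDO the atom moves along the horizon and the iterates drive the plant, so these results do not determine the closed-loop error. We know of no earlier lower bound on that error for state-constrained TDO.

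### A. Notation

Sequences are indexed by $i\ge0$, with $\langle a,b\rangle=h\sum_ia_i^Tb_i$, induced norm $\|a\|$, and $\|a\|_1=h\sum_i|a_i|_1$. The shift is $(Sa)_i=a_{i+1}$, its adjoint is $S^*$, and $D=(S-I)/h$. Inequalities and the positive part $a_+$ act entrywise, and $\mathbf 1$ has all entries equal to one. We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$. In statements about general plants, $\kappa$ depends only on the constant $M$ and the step $\beta$ introduced below. In statements about the example, it is absolute.

## II. Problem Setting

Consider the plant $x_{k+1}=x_k+h(A_0x_k+B_0u_k)$, whose matrices may depend on $h\in(0,1/2]$. The constraints are $Cx_k\le\mathbf 1$ and the cost is $\frac h2\sum_k(x_k^TQx_k+u_k^TRu_k)$.

Let $\frac12x^TPx$ and $K$ be the value and gain of the unconstrained LQR. The CLP substitutes $u=-Kx+(R+hB_0^TPB_0)^{-1/2}w$, which gives

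$$x_{k+1}=(I+hA)x_k+hBw_k\tag{1}$$

for suitable $A,B$. The cost becomes $\frac12x_0^TPx_0+\frac12\|w\|^2$.

**Assumption 1.** *The dimensions and $\|A\|,\|B\|,\|C\|$ are at most $M$. Moreover, $\|(I+hA)^i\|\le Me^{-ih/M}$ for all $i\ge0$, and $\|CB\|\le Mh$.*

The last condition says that the constraints have relative degree at least two, as position limits do in mechanical systems.

**Assumption 2.** *We have $|x_0|\le M$, and some input $\bar w$ with $\|\bar w\|\le M$ achieves $Cx_k\le(1-1/M)\mathbf 1$ for all $k\ge0$.*

Let $g_i=C(I+hA)^{i-1}B$ for $i\ge1$ and $g_i=0$ for $i\le0$. Define

$$(Fx)_i=C(I+hA)^ix,\qquad (Ew)_i=h\sum_{j\ge0}g_{i-j}w_j .$$

The *output* of an input $w$ is $y=Fx_0+Ew-\mathbf 1$, so that $y_k=Cx_k-\mathbf 1$. Let $J^\star$ be the minimum of $\frac12\|w\|^2$ subject to $y\le0$. The *error* of $w$ is

$$\mathcal E(w)=\max\left\{\|y_+\|_\infty,\ \tfrac12\|w\|^2-J^\star\right\}.\tag{2}$$

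At state $x$, MPC minimizes $\frac12\|\omega\|^2$ subject to $E\omega+Fx\le\mathbf 1$, with all sequences truncated to a horizon $N\le\infty$. This is problem (16) of [7] with its Hessian normalized to the identity. As there, it has no terminal rows.

## III. Optimization Strategy

### A. Optimization Algorithm

Given steps $\alpha,\beta>0$ and a regularization $\epsilon\ge0$, one iteration is

$$\omega^+=(1-\alpha)\omega-\alpha E^*\lambda,\qquad \lambda^+=\big[\lambda+\beta(E\tilde\omega+Fx-\mathbf 1-\epsilon\lambda)\big]_+ .\tag{3}$$

The update is *simultaneous* if $\tilde\omega=\omega$ and *sequential* if $\tilde\omega=\omega^+$. The method of [7] is simultaneous with $\alpha=\beta$.

At sample $k$, the controller runs $\ell$ iterations with $x=x_k$, starting from the pair $(\omega,\lambda)$ left by the previous sample. It then applies $w_k=\omega_0$. We write $\mathcal E$ for the error of this closed-loop input, and

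$$\nu=\beta\ell/h$$

for the total dual step per unit time.

### B. Solution Mapping Properties

In this subsection, $N=\infty$, $0<\epsilon\le1$ and $0<\beta\le1/(1+\|E\|^2)$. Put

$$\rho=\epsilon^{1/3},\qquad W=EE^*+\epsilon I,\qquad \|e\|_W^2=\langle e,We\rangle .$$

The sequential update with $\alpha=1$ reduces to $\omega^+=-E^*\lambda$ and

$$\lambda^+=\mathcal T_x\lambda:=\big[\lambda+\beta(Fx-\mathbf 1-W\lambda)\big]_+ .$$

Since $0\preceq\beta W\preceq I$,

$$\|\mathcal T_x\lambda-\mathcal T_x\lambda'\|^2\le\|\lambda-\lambda'\|^2-\beta\|\lambda-\lambda'\|_W^2 .\tag{4}$$

Thus $\mathcal T_x$ has a unique square-summable fixed point $\lambda^\star(x)$. Like every image of $\mathcal T_x$, it has finite support.

**Lemma 1.** *Let Assumption 1 hold.*

*1) For $j\le2$, the operators $D^jE$, $D^jE^*$ and $D^jF$ have norm $\lesssim1$, both for $\|\cdot\|$ and for $\|\cdot\|_\infty$. Also, $\|Ew\|_\infty+\|DEw\|_\infty\lesssim\|w\|$ and $\|E^*\lambda\|_\infty\lesssim\|\lambda\|_1$.*

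*2) Let $x^+$ be the successor of $x$ under the input $-(E^*\lambda)_0$. Then $S\mathcal T_x\lambda=\mathcal T_{x^+}S\lambda$. If $\lambda=\lambda^\star(x)$, then $S\lambda=\lambda^\star(x^+)$.*

*Proof:* 1) Since $\|CB\|\le Mh$, both $|g_i|$ and $|(Dg)_i|$ are $\lesssim e^{-ih/M}$ for $i\ge0$. Viewed on all integers, $D^2g$ obeys the same bound for $i\ge1$, is $\lesssim1/h$ at $i=-1,0$, and vanishes elsewhere. Young's convolution inequality gives the claims on $E$ and $E^*$. For $F$, use $(D^jFx)_i=CA^j(I+hA)^ix$.

2) We have $SE^*=E^*S$, and $S(Fx+E\omega)=Fx^++ES\omega$ for $\omega=-E^*\lambda$. The positive part commutes with $S$. The last claim follows from uniqueness of the fixed point. ∎

Let $\mu=\lambda^\star(x_0)$ and $\omega^\star=-E^*\mu$, and let $y^\star$ be the output of $\omega^\star$. An *exact first solve* means that (3) is initialized at $(\omega^\star,\mu)$. The fixed-point equation reads $\epsilon\mu=y^\star_+$. Hence $\omega^\star$ minimizes

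$$\mathcal J(w)=\tfrac12\|w\|^2+\tfrac1{2\epsilon}\|y_+\|^2,$$

and $\mathcal J(\omega^\star)\le J^\star$.

Any output $y$ of a square-summable input with $y_0\le0$ satisfies, by summation by parts,

$$\|D(y_+)\|^2\le\langle D(y_+),Dy\rangle=-\langle Sy_+,D^2y\rangle .\tag{5}$$

**Lemma 2.** *Let Assumptions 1–2 hold and $h\le\rho$. Then $\mu_0=0$ and*

$$\|D^2y^\star\|_\infty\lesssim1,\quad\|\mu\|_\infty\lesssim\rho^{-1},\quad\|\mu\|\lesssim\rho^{-1/2},\quad\|D\mu\|\lesssim\rho^{-3/2}.$$

*There is also $T_1\lesssim1$ such that $y_i^\star\le-\frac12\mathbf 1$ whenever $ih\ge T_1$.*

*Proof:* Assumption 2 gives $y^\star_0<0$, so $\mu_0=0$. If $\bar y$ is the output of $\bar w$, then

$$\|\mu\|_1/M\le\langle\mu,y^\star-\bar y\rangle=\langle\omega^\star,\bar w-\omega^\star\rangle\le M^2/4 .$$

Lemma 1 now gives $\|\omega^\star\|_\infty\lesssim1$ and $\|D^2y^\star\|_\infty\lesssim1$.

Suppose a component of $y^\star$ has a positive maximum $v$. It then stays above $v-O(\rho^2)$ for the next $\rho$ units of time. Hence $\rho(v-O(\rho^2))\le\epsilon\|\mu\|_1\lesssim\rho^3$, and $v\lesssim\rho^2$. This gives $\|\mu\|_\infty\lesssim\rho^{-1}$ and $\|\mu\|^2\le\|\mu\|_1\|\mu\|_\infty\lesssim\rho^{-1}$. By (5), $\epsilon\|D\mu\|^2\lesssim\|\mu\|_1\lesssim1$.

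Finally, $\|\omega^\star\|\lesssim1$, so the state sequence $\xi$ generated by $\omega^\star$ has $\|\xi\|\lesssim1$. For some $k$ with $kh\lesssim1$, the state $\xi_k$ is therefore small enough that $F\xi_k\le\frac12\mathbf 1$. Then $S^k\mu=\lambda^\star(\xi_k)=0$ and $S^ky^\star=F\xi_k-\mathbf 1$. ∎

**Lemma 3.** *Let Assumptions 1–2 hold, $h\le\rho$, and let $\rho$ be small enough. Let $\|w-\omega^\star\|\lesssim\rho$, and let $v$ be a positive entry of the output $y$ of $w$. Then there is a sequence $\varphi\ge0$ with $\varphi_0=0$ and*

$$\|\varphi\|\lesssim\rho^{-1/2},\qquad\|D\varphi\|\lesssim\rho^{-3/2},\qquad v\le\langle\varphi,y\rangle+O(\rho^2).$$

*Proof:* Work in the component of $v$, and let $i$ be its index. Since $y_0\le-1/M$ and $\|Dy\|_\infty\lesssim1$, we have $ih\gtrsim1$. Take $m=\lceil\rho/h\rceil$ and $\varphi_j=(1-|j-i|/m)_+/(mh)$. This sequence is symmetric about $i$, has $\|\varphi\|_1=1$, and satisfies the stated norm bounds.

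By Lemmas 1–2, $D^2y$ is a bounded sequence plus a sequence of norm $\lesssim\rho$. For $0\le j\le m$, it follows that

$$|y_{i+j}+y_{i-j}-2y_i|\le mh\cdot h\sum_{|l|<m}|(D^2y)_{i+l-1}|\lesssim\rho(\rho+\rho^{3/2}).$$

Averaging against $\varphi$ completes the proof. ∎

## IV. Lower Bound for the Coupled System

### A. Double Integrator Example

Let $x=(p,v)$ and $a=1-h$, and consider

$$p^+=p+hv,\qquad v^+=v+hu,\qquad p\le1,\qquad Q=\mathrm{diag}(1,2a),\qquad R=a^2 .$$

For $P=\begin{bmatrix}2&1\\1&2-h\end{bmatrix}$ and $w=u+p+2v$, direct expansion gives

$$(x^+)^TPx^+-x^TPx=h(w^2-x^TQx-Ru^2).$$

Thus (1) holds with $A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix}$, $B=(0,1)^T$ and $C=(1,0)$. Since $(A+I)^2=0$, we have $(I+hA)^j=a^jI+jha^{j-1}(A+I)$ for every integer $j$. In particular,

$$g_i=(i-1)h\,a^{i-2}\in[0,ih]\quad(i\ge1),\qquad\|E\|\le\|g\|_1=1 .$$

Fix $n\ge1$ with $nh\le1$ and put $w^\circ_i=-g_{n-i}$. Choose $x_0$ so that the trajectory $x^\circ$ generated by $w^\circ$ has $x_n^\circ=(1,0)$. Write

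$$s_k=(n-k)h,\qquad t_j=(j-n)h .$$

The unforced trajectory through $(1,0)$ has positions $\pi_j=a^{j-1}(a+jh)$, with $\pi_0=1$ and $\pi_{j+1}-\pi_j=-jh^2a^{j-1}$. Summing these differences and using $a^{1/h}\ge1/4$ gives

$$\pi_{j-n}\le1,\qquad\pi_{j-n}\le1+h^2-\tfrac1{64}\min\{t_j^2,1\}.\tag{6}$$

For $j\ge n$, we have $p_j^\circ=\pi_{j-n}$. For $j<n$, solving (1) backward gives $p_j^\circ\le\pi_{j-n}$, because $w^\circ\le0$ and $C(I+hA)^lB<0$ for $l<0$. Hence $w^\circ$ is feasible.

Every input $w$ satisfies $p_n-1=-\langle w^\circ,w-w^\circ\rangle$, so

$$\tfrac12\|w-w^\circ\|^2=\tfrac12\|w\|^2-\tfrac12\|w^\circ\|^2+(p_n-1).$$

It follows that $w^\circ$ is optimal and that

$$\|w-w^\circ\|^2\le4\,\mathcal E(w).\tag{7}$$

The next lemma bounds the free response from any state on a nearly optimal trajectory.

**Lemma 4.** *There are constants $0<c_1\le1\le\kappa_1$, independent of $h$ and $n$, with the following property. Let $\eta\ge h^2$ and $\mathcal E(w)\le\eta$, and let $x_k$ be the trajectory of $w$. Then, for $0\le k\le n$ and $j\ge k$,*

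$$(Fx_k)_{j-k}-1\le\kappa_1(s_k^3+\eta)-c_1\min\{t_j^2,1\}.\tag{8}$$

*Proof:* Write $s=s_k$, $t=\min\{|t_j|,1\}$ and $b_j=h\sum_{i<k}g_{j-i}(w_i-w_i^\circ)$. Then

$$(Fx_k)_{j-k}=p_j^\circ+h\sum_{i=k}^{n-1}g_{j-i}\,g_{n-i}+b_j .$$

The sequences $g$ and $Dg$ are bounded by absolute constants, so $|g_{j-i}-g_{n-i}|\lesssim t$. The middle term is therefore $\lesssim s^3+s^2t$, and (7) gives $|b_j-b_n|\lesssim t\sqrt\eta$. Moreover,

$$b_n=p_n-1-h\sum_{i=k}^{n-1}g_{n-i}(w_i-w_i^\circ)\le\eta+2s^{3/2}\sqrt\eta .$$

Bound $p_j^\circ$ by (6). Young's inequality gives $O(s^2t+t\sqrt\eta)\le t^2/128+O(s^4+\eta)$, and (8) follows since $s\le1$. ∎

From now on, *the example* means this problem with

$$T=c_1/(400\kappa_1),\qquad h\le T/2,\qquad n=\lfloor T/h\rfloor .$$

For small $h$, it satisfies Assumptions 1–2 with an absolute $M$. To obtain $\bar w$, subtract $1$ from the first $n$ entries of $w^\circ$. This lowers $p_j$ by an amount $\gtrsim T^2$ when $|j-n|\le n/2$, and (6) provides the margin elsewhere.

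### B. Lower Bound on the Closed-Loop Error

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for the example. Take any $N\le\infty$, $\ell\ge1$, $\epsilon\ge0$, $\alpha\in(0,1]$ and $\beta>0$, with either simultaneous or sequential updates. Let the initial estimate be square-summable with $\omega\le0$ and $0\le\lambda\le c\nu$. Then*

$$\max\{\mathcal E,h^2\}\ \ge\ c\,\min\left\{1,\sqrt{\frac h{\beta\ell}}\right\}.$$

*Proof:* Let $\eta=\max\{\mathcal E,h^2\}$ and $s=(\kappa\eta)^{1/3}$, where the absolute constant $\kappa\ge1$ is chosen at the end. Implied constants do not depend on $\kappa$. We may assume that $\eta$, and hence $s$, is below any fixed threshold, since otherwise the claim holds for small $c$.

*Step 1: a scalar bound for each multiplier.* Since $g\ge0$, $\lambda\ge0$ and $\alpha\le1$, every primal iterate is nonpositive. Thus $E\tilde\omega\le0$, and each iteration of sample $k$ satisfies

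$$\lambda_i^+\le\big[\lambda_i+\beta((Fx_k)_i-1)\big]_+ .\tag{9}$$

Number the iterations $q=0,1,\dots$ consecutively across samples. Let $(\omega^q,\lambda^q)$ be the estimate before iteration $q$, and put $r_q=nh-qh/\ell$. Fix $i$ and let $\sigma=\min\{ih,1\}$.

Suppose iteration $q<n\ell$ belongs to sample $k$, and let $r\in[r_{q+1},r_q]$. Then $r\le s_k\le r+h$ and $\min\{t_{k+i}^2,1\}\ge(\sigma-s_k)^2$. Since $h^2\le\eta$, (8) gives

$$(Fx_k)_i-1\le\psi(r):=6\kappa_1(r^3+\eta)-\tfrac{c_1}2(\sigma-r)^2 .$$

The interval $[r_{q+1},r_q]$ has length $\beta/\nu$. Unrolling (9), as in Lindley's queue recursion [12], yields

$$\lambda_i^q\le\max\Big\{\lambda_i^0+\nu I(nh-r_q),\ \nu\max_{0\le X\le nh-r_q}I(X)\Big\},\qquad I(X)=\int_{r_q}^{r_q+X}\psi .\tag{10}$$

*Step 2: the multipliers are small near the contact time.* Let $0<r_q\le s$ and $d=\sigma-r_q$. We use $(r_q+x)^3\le4s^3+4x^3$ and

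$$\int_0^X(d-x)^2dx=X\big(d^2-dX+\tfrac13X^2\big)\ge\tfrac1{16}X(d^2+X^2).$$

Together with $6\kappa_1X\le6\kappa_1T\le c_1/64$, these give

$$I(X)\le X\Big(30\kappa_1s^3-\tfrac{c_1}{64}(d^2+X^2)\Big).\tag{11}$$

For small $s$ we have $nh-r_q\ge T/4$, so $I(nh-r_q)$ is below a negative absolute constant. The first entry of the maximum in (10) is then nonpositive if $c$ is small.

By (11), it follows that $\lambda_i^q\lesssim\nu s^{9/2}$, and that $\lambda_i^q=0$ unless $|d|\lesssim s^{3/2}$. Since $h\le s^{3/2}$, at most $O(s^{3/2}/h)$ indices contribute. Each has $g_i\le ih\le2s$. Hence

$$0\le(E^*\lambda^q)_0=h\sum_ig_i\lambda_i^q\lesssim\nu s^7 .\tag{12}$$

*Step 3: the applied input is nearly geometric.* Let $m=\lfloor s/(3h)\rfloor$. Since $s\ge h^{2/3}$ is small, $mh\ge s/6$. Estimate (12) applies to every iteration of the samples $n-3m,\dots,n-1$. The primal update then gives

$$w_{n-i}=-\gamma_i+O(\nu s^7),\qquad 1\le i\le3m,$$

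where $\gamma_i=-(1-\alpha)^{(3m+1-i)\ell}\,\omega_0^{(n-3m)\ell}$. In particular, $\gamma_{i+m}^2=\gamma_i\gamma_{i+2m}$.

The optimal input $w^\circ_{n-i}=-g_i$ is far from satisfying this relation. For $1\le i\le m$,

$$g_{i+m}^2-g_ig_{i+2m}=(mh)^2a^{2(i+m-2)}\ge(mh)^2/2,$$

and these three values of $g$ lie in $[0,3mh]$. If all three were within $mh/25$ of the corresponding $\gamma$, the left side would be at most $(12/25+2/625)(mh)^2<(mh)^2/2$. So each of the $m$ disjoint triples contains a deviation larger than $mh/25$, and

$$\Big(h\sum_{i=1}^{3m}(\gamma_i-g_i)^2\Big)^{1/2}\ge c_2s^{3/2}$$

for an absolute $c_2\in(0,1]$. By (7) and the triangle inequality,

$$c_2s^{3/2}\le2\sqrt\eta+O(\nu s^{15/2})=2\kappa^{-1/2}s^{3/2}+O(\nu s^{15/2}).$$

Choose $\kappa=16/c_2^2$. Then $\nu s^6\gtrsim1$, that is, $\eta\gtrsim\nu^{-1/2}$. ∎

**Remark 1.** *The exponent has an informal explanation. The optimal multiplier is a unit atom that moves toward the start of the horizon. An unshifted optimizer must keep rebuilding it, at a rate equal to $\nu$ times the predicted violation. A violation of height $\delta$ has width $\sqrt\delta$ and passes each index in time $\sqrt\delta$. It therefore builds a mass of order $\nu\delta^2$, which must be of order one.*

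**Remark 2.** *For $N=\infty$, the example has $\|E\|=1$. On a singular pair of $E$ with value one, the unprojected simultaneous iteration with $\alpha=\beta$ has determinant $1+\alpha(\alpha-1)(1+\epsilon)$, so it is unstable for $\alpha>1$. Likewise, $I-\beta W$ is unstable for $\beta>2$. This motivates the ranges $\alpha\le1$ and $\beta\le2$. The step $2/(L_\Phi+\eta_\Phi)$ proposed in [7] is about $1.24$ here for small $\epsilon$, and is not covered. Applied to a scalar problem with a strictly active constraint, the same determinant shows that the step range in [7, Theorem 1] is too large. That theorem is not used in this paper.*

## V. Upper Bounds for the Coupled System

### A. One Iteration per Sample

**Theorem 2.** *Let Assumptions 1–2 hold. Use sequential updates with $\ell=1$, $\alpha=1$, $0<\beta\le1/(1+\|E\|^2)$, $\epsilon=h^{3/4}$ and an exact first solve. There are $h_0,T_1,\kappa>0$, depending only on $M$ and $\beta$, such that $h\le h_0$ and $Nh\ge T_1$ imply*

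$$\mathcal E\le\kappa\sqrt h .$$

*Proof:* First let $N=\infty$, and note that $h=\rho^4$. The closed loop is $\lambda^0=\mu$, $w_k=-(E^*\lambda^k)_0$ and $\lambda^{k+1}=\mathcal T_{x_k}\lambda^k$.

*Step 1: the iteration approaches the shift.* Let $\Delta^k=\lambda^{k+1}-S\lambda^k$. Then $\Delta^0=\mu-S\mu$, so $\|\Delta^0\|\lesssim\rho^{5/2}$ by Lemma 2. By Lemma 1,

$$\Delta^{k+1}=\mathcal T_{x_{k+1}}\lambda^{k+1}-\mathcal T_{x_{k+1}}S\lambda^k .$$

Thus (4) gives $\beta\|\Delta^k\|_W^2\le\|\Delta^k\|^2-\|\Delta^{k+1}\|^2$. Since $\|\Delta^k\|_W\ge\sqrt\epsilon\|\Delta^k\|$, this implies $\beta\sqrt\epsilon\|\Delta^k\|_W\le2(\|\Delta^k\|-\|\Delta^{k+1}\|)$. Hence

$$\|\Delta^k\|\lesssim(1-\beta\epsilon)^{k/2}\rho^{5/2},\qquad\sum_k\|\Delta^k\|_W\lesssim\rho .\tag{13}$$

Let $\Lambda_k=\lambda_0^k$. Expanding $\lambda^{k+1}=S\lambda^k+\Delta^k$ gives

$$\Lambda=\mu+\sum_{k\ge0}(S^*)^{k+1}\Delta^k,\qquad w=\omega^\star-\sum_{k\ge0}(S^*)^{k+1}E^*\Delta^k .$$

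Consequently, $\|w-\omega^\star\|\lesssim\rho$ and $\|\Lambda\|\lesssim\rho^{-1/2}$.

*Step 2: constraint violation.* Let $y$ be the closed-loop output. The first block row of $E$ is zero, so

$$\Lambda_{k+1}=\big[(1-\beta\epsilon)\Lambda_k+\beta y_k\big]_+,\qquad\Lambda_0=0 .\tag{14}$$

In particular, $y\le(h/\beta)D\Lambda+\epsilon\Lambda$. Testing against the sequence $\varphi$ of Lemma 3 and summing by parts,

$$\langle\varphi,y\rangle\lesssim\big(h\|D\varphi\|+\epsilon\|\varphi\|\big)\|\Lambda\|\lesssim\rho^2 .$$

Therefore $\|y_+\|_\infty\lesssim\rho^2$.

*Step 3: cost.* Since $y_k\to-\mathbf 1$, the sequence $\Lambda$ has finite support. By (14), $\beta\langle S\Lambda,y\rangle\ge\langle S\Lambda,S\Lambda-\Lambda\rangle\ge0$. Using also $y^\star\le\epsilon\mu$,

$$\begin{aligned}\langle\omega^\star,w-\omega^\star\rangle&=\langle S\Lambda-\mu,y-y^\star\rangle-\langle S\Lambda,y\rangle+\langle S\Lambda,y^\star\rangle\\&\le\|E^*(S\Lambda-\mu)\|\,\|w-\omega^\star\|+\epsilon\|\Lambda\|\|\mu\| .\end{aligned}\tag{15}$$

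The last term is $\lesssim\rho^2$. For the first, note that $S\Lambda-\mu=\sum_{k\ge1}(S^*)^k\Delta^k$. The sequence $u=E^*(S^*)^k\Delta^k$ satisfies $S^ku=E^*\Delta^k$. The identity $I=2S^k-S^{2k}+(I-S^k)^2$ and Lemma 1 give

$$\|u\|\le3\|E^*\Delta^k\|+(kh)^2\|D^2u\|\lesssim\|\Delta^k\|_W+(kh)^2\|\Delta^k\| .$$

Summing over $k$ with (13),

$$\|E^*(S\Lambda-\mu)\|\lesssim\rho+h^2\epsilon^{-3}\rho^{5/2}\lesssim\rho .$$

So (15) is $\lesssim\rho^2$, and $\frac12\|w\|^2\le\frac12\|\omega^\star\|^2+O(\rho^2)\le J^\star+O(\rho^2)$. Since $\rho^2=\sqrt h$, the claim holds for $N=\infty$.

*Step 4: finite horizon.* The predictions $y^k=Fx_k-\mathbf 1-EE^*\lambda^k$ satisfy $y^{k+1}-Sy^k=-EE^*\Delta^k$. By (13) and Lemma 1, $\|y^k-S^ky^\star\|_\infty\lesssim\rho$. By Lemma 2, $y_i^k<0$ for $ih\ge T_1$ when $h$ is small. These multipliers therefore remain zero, and every horizon with $Nh\ge T_1$ produces the same iterates. ∎

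### B. Several Iterations per Sample

**Theorem 3.** *There are absolute constants $\delta_0,T_1,\kappa_0>0$ such that the following holds for the example. Let $h^2\le\delta\le\delta_0$ and $Nh\ge T_1$. Use sequential updates with $\alpha=1$, $\beta=1/2$, $\epsilon=\delta^{3/2}$ and an exact first solve. If*

$$\ell\ge1+\kappa_0\,\frac h{\delta^2}\log\frac1\delta,$$

*then $\mathcal E\lesssim\delta$.*

*Proof:* Here $\rho=\sqrt\delta\ge h$. Implied constants do not depend on $\kappa_0$, and we first take $N=\infty$.

Let $\hat\lambda^k$ be the multiplier after $\ell-1$ iterations of sample $k$, so that $w_k=-(E^*\hat\lambda^k)_0$. Define

$$\mu^k=\lambda^\star(x_k),\qquad e^k=\hat\lambda^k-\mu^k,\qquad d_k=(E^*e^k)_0 .$$

Let $w^{(k)}$ be the input consisting of $w_0,\dots,w_{k-1}$ followed by $-E^*\mu^k$, and put $X_k=\mathcal J(w^{(k)})-\mathcal J(\omega^\star)$. We have $e^0=0$ and $X_0=0$. We prove by induction that $X_k\le\rho^2$.

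*Step 1: a trace inequality.* For any square-summable $e$, the formula for $g$ shows that $u=E^*e$ solves $(I-aS)^2u=h^2S^2e$. The second differences of $a^ju_j$ are therefore $h^2a^je_{j+2}$. For $1\le j\le m$, it follows that

$$|u_0|\le2|u_j|+|u_{2j}|+mh\cdot h\sum_{i\le2m}|e_i| .$$

Averaging over $j$ gives

$$|(E^*e)_0|\lesssim(mh)^{-1/2}\|E^*Se\|+(mh)^{3/2}\Big(h\sum_{i\le2m}e_i^2\Big)^{1/2}.\tag{16}$$

Take $m=\lceil\rho/h\rceil$. Applying (16) to $e$ and to $S^*e$, and using $(E^*S^*e)_0=\langle e,FB\rangle$, we obtain

$$|(E^*e)_0|+|\langle e,FB\rangle|\lesssim\rho^{-1/2}\|e\|_W .\tag{17}$$

*Step 2: the effect of one input error.* Let $x'$ be the successor of $x_k$ under the exact input $\bar w_k=-(E^*\mu^k)_0=-\langle S\mu^k,FB\rangle$. Then $\lambda^\star(x')=S\mu^k$ and $x_{k+1}=x'-hBd_k$.

Put $\zeta=\mu^{k+1}-S\mu^k$. The vector $\lambda^\star(x)$ minimizes $f_x(\lambda)=\frac12\|\lambda\|_W^2-\langle\lambda,Fx-\mathbf 1\rangle$ over $\lambda\ge0$. Adding the two optimality conditions gives $\|\zeta\|_W^2\le-hd_k\langle\zeta,FB\rangle$. By (17),

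$$\|\zeta\|_W\lesssim h\rho^{-1/2}|d_k|\lesssim h\rho^{-1}\|e^k\|_W .\tag{18}$$

By duality, the optimal regularized cost from $x$ is $V(x)=-\min_{\lambda\ge0}f_x(\lambda)$. Hence $V(x_{k+1})-V(x')\le-hd_k\langle\mu^{k+1},FB\rangle$. Since $w_k=\bar w_k-d_k$ and $h\le\rho$,

$$\begin{aligned}X_{k+1}-X_k&=\tfrac h2(w_k^2-\bar w_k^2)+V(x_{k+1})-V(x')\\&\le\tfrac h2d_k^2-hd_k\langle\zeta,FB\rangle\lesssim hd_k^2 .\end{aligned}\tag{19}$$

*Step 3: consequences of $X_k\le\rho^2$.* Let $y$ be the output of $w^{(k)}$. Expanding $\mathcal J$ about its minimizer gives

$$\tfrac12\|w^{(k)}-\omega^\star\|^2+\tfrac1{2\epsilon}\|y_+-y_+^\star\|^2\le X_k .$$

So $\|w^{(k)}-\omega^\star\|\lesssim\rho$ and, by Lemma 2, $\|y_+\|\lesssim\rho^{5/2}$. Lemma 3 gives $\|y_+\|_\infty\lesssim\rho^2$. Since $\frac12\|w^{(k)}\|^2\le J^\star+\rho^2$, we conclude that

$$\mathcal E(w^{(k)})\lesssim\rho^2 .\tag{20}$$

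Lemma 4 now applies to $w^{(k)}$, with $\eta$ a constant multiple of $\rho^2$. For $j<n$, use (8) at time $j$. For $j\ge n$, use (8) at time $n$ together with $w^{(k)}\le0$. In both cases,

$$y_j\le O(\rho^2)-\tfrac{c_1}2\min\{t_j^2,1\}.$$

Thus $y_+$ is supported on $|t_j|\le\kappa_2\rho$ for an absolute $\kappa_2$, and $\|y_+\|_1\lesssim\rho^3$. As in Lemma 3, $D^2y$ is a bounded sequence plus one of norm $\lesssim\rho$. Hence (5) gives $\|D(y_+)\|^2\lesssim\rho^3$. Since $\epsilon\mu^k=S^ky_+$,

$$\|D\mu^k\|\lesssim\rho^{-3/2}\chi_k,\tag{21}$$

where $\chi_k=1$ if $s_k\ge-\kappa_2\rho$ and $\chi_k=0$ otherwise.

Next, suppose $s_k\ge\kappa_3\rho$ for a large absolute $\kappa_3\ge4$, and let $ih\le s_k/2$. For every $k'\le k$, (8) gives

$$(Fx_{k'})_i-1\le\kappa_1(s_{k'}^3+\eta)-c_1s_{k'}^2/4\le0 .$$

Because $\epsilon\lambda^\star(x)\le(Fx-\mathbf 1)_+$, both $\mu_i$ and $\mu_i^k$ vanish. By (9), so does $\hat\lambda_i^k$. Apply (16) with $m=\lfloor s_k/(4h)\rfloor$ in this case, and (17) when $s_k<\kappa_3\rho$. We obtain

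$$d_k^2\lesssim\theta_k\|e^k\|_W^2,\qquad\theta_k=1/\max\{s_k,\rho\}.\tag{22}$$

*Step 4: tracking.* A projected gradient step with $\beta\|W\|\le1$ does not increase $f_x$. It also satisfies [13, Lemma 2.3]

$$2\beta\big(f_x(\lambda^+)-f_x(\lambda^\star)\big)\le\|\lambda-\lambda^\star\|^2-\|\lambda^+-\lambda^\star\|^2 .$$

Moreover, $f_x(\lambda)-f_x(\lambda^\star)\ge\frac12\|\lambda-\lambda^\star\|_W^2$. The last iteration of sample $k$ does not increase the distance to $\mu^k$. Summing over the next $\ell-1$ iterations, with $\tau=\beta(\ell-1)$, gives

$$\|e^{k+1}\|^2+\tau\|e^{k+1}\|_W^2\le\big(\|e^k\|+\|\mu^{k+1}-\mu^k\|\big)^2 .$$

If $X_k\le\rho^2$, then (18) and (21) give

$$\|\mu^{k+1}-\mu^k\|\lesssim h\rho^{-3/2}\chi_k+h\rho^{-5/2}\|e^k\|_W .$$

Now use $(b+b')^2\le(1+h/\rho)b^2+(2\rho/h)b'^2$, together with $\theta_{k+1}\le(1+h/\rho)\theta_k$ and $\|e^k\|^2\le\rho^{-3}\|e^k\|_W^2$. For an absolute $\kappa_4$,

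$$\theta_{k+1}\big(\|e^{k+1}\|^2+\tau\|e^{k+1}\|_W^2\big)\le\theta_k\big(\|e^k\|^2+\kappa_4h\rho^{-4}\|e^k\|_W^2+\kappa_4h\rho^{-2}\chi_k\big).\tag{23}$$

*Step 5: induction.* Assume $X_j\le\rho^2$ for all $j\le k$. For large $\kappa_0$, we have $\tau\ge2\kappa_4h\rho^{-4}$. Summing (23) gives

$$\tau\sum_{j\le k}\theta_j\|e^j\|_W^2\lesssim\rho^{-2}\,h\sum_j\theta_j\chi_j\lesssim\rho^{-2}\log(1/\rho).$$

By (19) and (22),

$$X_{k+1}\lesssim(h/\tau)\,\rho^{-2}\log(1/\rho)\lesssim\rho^2/\kappa_0 .$$

This is at most $\rho^2$ for large $\kappa_0$, which closes the induction. Letting $k\to\infty$ in (20) proves $\mathcal E\lesssim\delta$.

Finally, the states $x_k$ are bounded, so $(Fx_k)_i\le1$ for all $k$ once $ih$ exceeds an absolute $T_1$. By (9), these multipliers remain zero. Every horizon with $Nh\ge T_1$ therefore gives the same closed loop. ∎

### C. Influence of the Design Choices

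The initializations in Theorems 2–3 satisfy $\omega^\star\le0$ and $\mu\lesssim\rho^{-1}$ on the example, while $\nu\gtrsim\rho^{-4}$. For small $\rho$, these tunings are among those covered by Theorem 1. The three theorems thus give the following result.

**Corollary 1.** *For the example, let $\ell^\star(h,\delta)$ be the least $\ell$ for which some tuning allowed in Theorem 1, with $\beta\le2$, achieves $\mathcal E\le\delta$. There are absolute constants $c,\kappa,\delta_1>0$ such that, for $\kappa h^2\le\delta\le\delta_1$,*

$$c\,\frac h{\delta^2}\ \le\ \ell^\star(h,\delta)\ \le\ 2+\kappa\,\frac h{\delta^2}\log\frac1\delta .$$

*Moreover, $\ell^\star(h,\delta)=1$ if $\kappa\sqrt h\le\delta\le\delta_1$.*

*Number of iterations.* In this range, halving the error costs about four times as many iterations per unit time. The geometric decay in $\ell$ that holds for each fixed problem is therefore not uniform in $h$. Fix the duration $Nh$ and ask for an error of order $h^2$, the size of a typical overshoot between samples. Then $\ell\gtrsim N^3$, although the Hessian is the identity and $\|E\|\le1$ for every $N$.

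*Regularization.* Both upper bounds use $\epsilon=\delta^{3/2}$ for a target error $\delta$. Up to the logarithm, this is $\epsilon\approx\nu^{-3/4}$. By Theorem 1, no other value improves the exponent, including $\epsilon=0$.

*Step sizes.* The lower bound depends on the steps only through $\beta\ell$. Choosing $\alpha\in(0,1]$ independently of $\beta$ cannot improve the exponent.

**Remark 3.** *Theorem 1 bounds the larger of violation and excess cost, and not each separately. It does not cover shifted warm starts, momentum, stage-dependent scaling or constraint tightening. Theorems 2–3 do not cover simultaneous updates or input constraints. The upper bound for general plants is proved only for $\ell=1$.*

## VI. Conclusion

For prestabilized TDO with the unshifted primal-dual iteration (3), a single position limit forces a closed-loop error of order $\sqrt{h/\ell}$, down to the level $h^2$, under the conditions of Theorem 1. Sequential updates with an exact first solve attain this order for $\ell=1$ on general plants with constraints of relative degree at least two. On the double integrator they attain it throughout the range, up to a logarithm. It remains open whether that logarithm is needed, and which exponents hold for shifted or accelerated iterations.
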